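# Policy Gradient Adaptive Control of Switched Linear Systems at a Variation Rate Independent of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive state feedback for an unknown, noisy, time-varying linear system with $n$ states and $m$ inputs. The controller knows only one number $J$, which bounds the norms of the system matrices and of the Riccati solution of every mode. We design a method that takes at most one natural policy gradient step per sample. It achieves exponential input-to-state stability whenever the average variation of the dynamics per step is at most $1/((m+1)\,\mathrm{poly}(J))$. The polynomial is explicit, of very high degree, and independent of $n$. Infinitely many jumps between arbitrary modes of the class are allowed, and no controllability, persistent excitation, or initial stabilizing gain is required. The order $1/m$ is optimal among deterministic controllers for every $n$, and among randomized controllers for $n\ge m$.

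## I. Introduction

Policy gradient adaptive control (PGAC) improves a feedback gain during operation by descending a linear quadratic regulator (LQR) cost estimated from closed-loop data [2], [3]. Laurent, Zhao, Eising, and Dörfler [1] applied it to switched systems with unknown modes and switching times. Their main theorem asserts sequential strong stability over $N$ switches. It assumes noise-free dynamics, small jumps, a stabilizing initial gain, full-rank data, and a dwell time of at least $n+m$. The overshoot constant in its proof is a product over the switches. A corollary treats infinitely many small jumps with mode-dependent constants.

Other methods allow large jumps under additional structure. The controllers of [4], [5] solve semidefinite programs online. They require finitely many controllable modes and a dwell time exceeding a data window of order $nm$. Convex body chasing [6] needs no excitation, but assumes a known polytope consisting entirely of stabilizable models. Its state bound is exponential in $n(n+m)$ times the parameter variation. The certainty-equivalent scheme of [7] assumes a sufficiently small convex set of stabilizable models. Miller and Shahab [8] obtain exponential convolution bounds for single-input single-output plants in a known compact set of coprime models.

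For time-invariant systems, it is known that stabilization can require less data than identification [9]–[12]. To our knowledge, however, no existing result gives a tolerable rate of time variation that is independent of $n$ for general stabilizable modes.

This paper gives such a rate. For modes whose system matrices and Riccati solutions are bounded by a known $J$, we prove the following.

1. A modified PGAC method is exponentially input-to-state stable if the average variation is at most $1/((m+1)\,\mathrm{poly}(J))$. None of the five assumptions of [1] listed above is needed (Theorem 1).
2. For sufficiently small variation and noise, its gains are sequentially strongly stable after a start-up period. The constants depend only on $J$, however many switches occur (Theorem 2).
3. For $m\ge4$, no deterministic controller tolerates a variation of $\pi/(m-2)$ per step. A bound of the same order holds for randomized controllers when $n\ge m$ (Theorem 3).

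Some change to the method or assumptions of [1] is necessary, since full rank alone does not guarantee that its gradient exists (Example 1). Our main tool is a dissipation inequality for ridge regression on closed-loop data. The estimate may be far from the plant, yet the two share their low-cost gains.

Section II collects preliminaries. Section III presents the method and its guarantees, Section IV gives the lower bounds, and Section V concludes. The Appendix contains the proofs.

## II. Preliminaries

Norms are Euclidean or spectral, and $\|x\|_M^2=x^\top Mx$. We take identity LQR weights, to which any positive definite weights reduce by a known change of coordinates.

### A. Policy gradient methods for the linear quadratic regulator

For $\Theta=[A,B]$ and $K\in\mathbb R^{m\times n}$, let $G_K=[I;K]$ be the stacked matrix and $F=\Theta G_K=A+BK$. If $F$ is Schur, let $P=P(\Theta,K)$ solve
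$$P=G_K^\top G_K+F^\top PF, \tag{1}$$
and put $c(\Theta,K)=\|P\|$. Otherwise put $c(\Theta,K)=\infty$. The LQR cost $\operatorname{Tr}P$ has gradient $2E\Sigma_K$, where $\Sigma_K=I+F\Sigma_KF^\top$ and
$$E(\Theta,K)=K+B^\top PF.$$
The natural policy gradient step is $K^+=K-\eta E(\Theta,K)$ [3].

### B. Policy gradient adaptive control

Indirect PGAC evaluates the gradient at an estimated model. In [1], the estimate is obtained by ordinary least squares on a sliding window. Lemma 2 of [1] bounds its error by the size of the jump whenever the data have full rank. That bound can fail.

**Example 1.** Take $n=m=1$ and a window of length two. Let $(A,B)$ switch from $(0,1)$ to $(\Delta,1)$, where $\Delta\ne0$ is arbitrarily small. Start from $K=0$, which is optimal for the first mode. Let probing produce the samples $(x,u)=(0,1),(1,1)$ before the switch and $(1,1+\Delta/2)$ after it. Both windows have full rank. The second gives
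$$\hat A+\hat B=1,\qquad \hat A+(1+\Delta/2)\hat B=1+3\Delta/2,$$
so $(\hat A,\hat B)=(-2,3)$. The estimated cost of $K=0$ is infinite and its gradient is undefined, for every stepsize. Hence the feasibility assertion of [1, Theorem 1] requires more than the rank condition.

## III. Policy Gradient Adaptive Control for Linear Switched Systems

### A. Problem formulation and the method

Consider
$$x_{t+1}=\Theta_tz_t+w_t,\qquad \Theta_t=[A_t,B_t],\quad z_t=(x_t,u_t), \tag{2}$$
where $x_t$ is measured and $\Theta_t,w_t$ are unknown. Define
$$\mathcal P_J=\{\Theta:\ \|\Theta\|\le J,\ \ c(\Theta,K)\le J\text{ for some }K\}.$$

**Assumption 1.** There is a known integer $J\ge5$ such that $\Theta_t\in\mathcal P_J$ for all $t$.

Every compact set of stabilizable pairs lies in some $\mathcal P_J$. No convex set of stabilizable pairs contains $\mathcal P_J$. In the scalar case, for instance, it contains both $(2,1)$ and $(2,-1)$.

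We measure time variation in the mean, as is classical in adaptive control [13].

**Assumption 2.** There are $V_0,\delta\ge0$ such that, for all $s\le t$,
$$V(s,t):=\sum_{\tau=s}^{t-1}\|\Theta_{\tau+1}-\Theta_\tau\|\le V_0+\delta(t-s).$$

**Definition 1 (Sequential strong stability [14], in the form used in [1]).** Gains $K_t$ are $(\kappa,\alpha)$-strongly stable if $\Theta_tG_{K_t}=M_t\Lambda_tM_t^{-1}$ with $M_t\succ0$ and
$$\|\Lambda_t\|\le1-\alpha,\quad \|K_t\|,\|M_t\|\le\kappa,\quad \|M_t^{-1}\|\le1,\quad \|M_{t+1}^{-1}M_t\|\le1+\alpha/2.$$

The method uses the constants
$$p_0=2J,\qquad \phi(p)=100p_0^4p^3,\qquad p_{i+1}=3\phi(p_i),\qquad q=p_4,$$
$$H=q^4,\quad L=(m+1)H,\quad \eta=q^{-3},\quad \lambda=q^{-2},\quad \theta=q^{-7},\quad \bar\gamma=1+\tfrac1{4J}.$$
Thus $q$ is a polynomial in $J$ alone.

Time is divided into cycles starting at $t_j=jL$. The first $H$ samples of a cycle are used for gradient steps. The gain is then held while each input channel receives one impulse. Let $e_k\in\mathbb R^m$ be the $i$th unit vector if $k=iH$ with $1\le i\le m$, and zero otherwise. Given a discount $\gamma$ and an amplitude $r>0$, scale the data of cycle $j$ as
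$$\xi_k=\gamma^kx_{t_j+k}/r,\qquad \zeta_k=\gamma^kz_{t_j+k}/r,$$
and form
$$D=[\zeta_H,\dots,\zeta_{L-1}],\quad Y=[\xi_{H+1},\dots,\xi_L],\quad Z=[\xi_H,\xi_{2H},\dots,\xi_L],$$
$$\hat\Theta^+=[\hat A^+,\hat B^+]=YD^\top(DD^\top+\lambda^2I)^{-1}. \tag{3}$$

**Algorithm 1 (PGAC with discounted data).** Choose a probing floor $\sigma\ge0$. Initialize $K_0=0$, $\hat\Theta=0$, and $\gamma=\lambda$. For $j=0,1,\dots$:

1. Set $r=r_j:=\|x_{t_j}\|+\sigma$.
2. For $k=0,\dots,L-1$ and $t=t_j+k$, apply $u_t=K_tx_t+r\gamma^{-k}e_k$ and set
$$K_{t+1}=\begin{cases}K_t-\eta E(\hat\Theta,K_t),&k<H,\\ K_t,&k\ge H.\end{cases}$$
3. Accept the cycle if $r>0$ and
$$\|D\|\le q,\quad \|Z\|\le\lambda^2,\quad \|\hat B^+\|\le2p_0,\quad c(\hat\Theta^+,K_{t_j+H})\le p_3. \tag{4}$$
4. If it is accepted, set $\hat\Theta\leftarrow\hat\Theta^+$ and $\gamma\leftarrow\min\{\gamma+\lambda,\bar\gamma\}$. Otherwise reset $K_{t_{j+1}}\leftarrow0$, $\hat\Theta\leftarrow0$, and $\gamma\leftarrow\lambda$.

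Several ingredients are borrowed. Raising a discount to find a stabilizing gain is due to [15], [16]. Probing proportional to the state appears in [4]. Ridge regression for data-driven LQR is studied in [17], and weighting by $\bar\gamma>1$ is the prescribed degree of stability of [18].

### B. Closed-loop stability analysis

The matrix $D$ may have far fewer than $n$ columns, so (3) need not be close to the plant. We use the following property in place of parameter accuracy.

**Definition 2.** $\hat\Theta$ is a *surrogate* of $\Theta$ if there is $0\preceq N\preceq2p_0^2I$ such that, for all $z=(x,u)$,
$$\|(\hat\Theta-\Theta)z\|^2\le\|x\|_N^2-\|\hat\Theta z\|_N^2+\|z\|^2/q. \tag{5}$$

Along a trajectory of $\hat\Theta$, the terms in $N$ telescope. If the trajectory starts at rest, the model error therefore has at most $1/q$ times its energy. Setting $x=0$ also gives $\|\hat B-B\|\le1$.

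**Lemma 1.** Consider a cycle with $r>0$ whose held gain satisfies $\|G_K\|^2\le p_3$. If $\|Z\|\le\lambda^2$, $\|\Theta\|\le p_0$, and $\|Y-\Theta D\|\le\lambda^2$, then $\hat\Theta^+$ is a surrogate of $\Theta$.

The proof uses the fact that $Y$ is essentially a shift of the state data. A similar mechanism stabilizes on-policy temporal-difference learning [19].

**Lemma 2.** Let $\hat\Theta$ be a surrogate of $\Theta\in\mathcal P_{p_0}$, and let $p_0\le p\le p_3$. If one of $c(\Theta,K)$ and $c(\hat\Theta,K)$ is at most $p$, then the other is at most $\phi(p)$.

Thus a gain optimized on the estimate also works on the plant. This leads to the main result.

**Theorem 1 (Stability under arbitrary jumps).** Let Assumptions 1 and 2 hold with
$$\delta\le\frac1{(m+1)q^{15}}. \tag{6}$$
Then Algorithm 1 is feasible and $\|K_t\|\le\sqrt q$ for all $t$. For every initial state and every noise sequence,
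$$\|x_t\|\le\kappa\Big(\rho^t\|x_0\|+\sum_{s=0}^{t-1}\rho^{t-1-s}\|w_s\|+\sigma\Big), \tag{7}$$
where $\rho=1-1/(5J)$ and $\log\kappa=(m+1)(1+V_0)q^{15}$.

No constant depends on $n$ or on the number of switches. The algorithm uses neither $V_0$ nor a noise bound. With $\sigma=0$, (7) is exponential input-to-state stability with no probing bias. Since every jump has norm at most $2J$, taking $V_0=2JN_0$ gives the following.

**Corollary 1 (Infinitely many switches).** Let Assumption 1 hold. Suppose every interval of $T$ steps contains at most $N_0+T/\tau_a$ switches, with $\tau_a\ge2J(m+1)q^{15}$. Then (7) holds with $V_0=2JN_0$.

For small variation, resets never occur and the constants become polynomial.

**Theorem 2 (Stability under small jumps).** Let Assumption 1 hold and $\sigma>0$. Suppose $V(t,t+L)\le\theta$ and $\|w_t\|\le\theta\sigma/(L\bar\gamma^L)$ for all $t$. Put $t_*=2q^2L$. Then every cycle is accepted, and:

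(a) The gains $K_t$, $t\ge t_*$, are $(\sqrt q,\frac1{2q})$-strongly stable, and
$$\|x_t\|\le q\big(\bar\gamma^{-(t-t_*)}\|x_{t_*}\|+2\sigma\big),\qquad t\ge t_*.$$

(b) For $t_j\ge t_*+L$, let $\Theta=[A,B]=\bar\gamma\Theta_{t_j}$, and let $K^*$ be its LQR gain. The held gain $K=K_{t_j+H}$ satisfies
$$I+B^\top P(\Theta,K)B\preceq(1+q^{-1/4})\big(I+B^\top P(\Theta,K^*)B\big).$$

These statements hold with $t_*=0$ if the algorithm is initialized with $\gamma=\bar\gamma$, $\hat\Theta=\bar\gamma\Theta_0$, and a gain satisfying $c(\Theta_0,K_0)\le J$.

Part (b) is near-optimality, for the weighted plant, against disturbances that enter through the input.

**The setting of [1].** There $w_t=0$, an initial stabilizing gain is given, and full-rank offline data determine $\Theta_0$. For $J$ large enough, the last initialization is therefore available. A dwell time of at least $n+m$ permits at most $H$ switches in $L$ steps. Theorem 2 then covers any number of jumps of size at most $q^{-11}$ within $\mathcal P_J$, with fixed constants and no longer dwell time.

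**Limitations.** The bound $J$ must be known. The polynomial $q$ has degree 241, so the constants establish a scaling law and are unsuitable for tuning. We do not claim that the dependence of (6) on $J$ is sharp, or that the gain converges to the unweighted LQR gain.

## IV. Worst-Case Examples

The next result applies to all causal state-feedback controllers, with unrestricted memory and computation.

**Theorem 3.** Let $J\ge5$, $m\ge4$, and $w_t=0$.

(a) For every $n\ge1$ and every deterministic controller, there are a unit vector $x_0$ and a sequence in $\mathcal P_J$ with $\|\Theta_{t+1}-\Theta_t\|\le\pi/(m-2)$ such that $\|x_t\|=2^t$ for all $t$.

(b) For every $n\ge1$, every $V_0\ge0$, and every deterministic controller, there are a unit vector $x_0$ and a sequence in $\mathcal P_J$ of total variation at most $V_0$ such that $\sup_t\|x_t\|\ge2^{(m-1)(1+V_0)/3}$.

(c) For $n\ge m$, there are an initial state and a random sequence in $\mathcal P_J$, independent of the controller, under which every randomized controller yields an almost surely unbounded state. The sequence has dwell time $m-3$ and satisfies Assumption 2 with $V_0=2$ and $\delta=2/(m-3)$.

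For fixed $J$, Theorems 1 and 3(a) show that the largest variation rate tolerated by deterministic feedback has order $1/m$, uniformly in $n$. By (b), the order $m(1+V_0)$ of $\log\kappa$ is optimal as well. The constructions hide the useful input directions from the controller, in the spirit of the time-invariant lower bounds of Chen and Hazan [20].

## V. Conclusions

Given a bound on the system matrices and Riccati solutions, a policy gradient method stabilizes unknown switched systems at a variation rate that is independent of the state dimension and of optimal order in the number of inputs. The analysis replaces parameter accuracy with a dissipation inequality for the model error. The sharp dependence on $J$ and the extension to output feedback remain open.

## Appendix: Proofs

Numerical comparisons between constants use only $p_0\ge10$ and $p_{i+1}=300p_0^4p_i^3$. We also use the usual comparison principle: if $M\succeq0$ and $M\succeq G_K^\top G_K+F^\top MF$, then $F$ is Schur and $P(\Theta,K)\preceq M$.

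### A. Elementary bounds

**Lemma 3.** Let $c(\Theta,K)\le p$, with $F$ and $P$ as in (1).

(a) $\|G_KF^k\|\le\sqrt p\,(1-\frac1{2p})^k$ and $\|F\|\le\|P^{1/2}F\|\le\sqrt p$.

(b) $c(s\Theta,K)\le2p$ for $0\le s\le1+\frac1{4p}$.

(c) For all $x,d$,
$$\|Fx+d\|_P^2\le\|x\|_P^2-\tfrac12\|G_Kx\|^2+2p^2\|d\|^2. \tag{8}$$
Hence $x_{k+1}=Fx_k+d_k$, $x_0=0$, has $\ell^2$ gain at most $2p$ from $d$ to $G_Kx$ on every horizon.

(d) If $\|\Theta'-\Theta\|\le\frac1{4p}$, then $c(\Theta',K)\le3p$.

*Proof.* Equation (1) gives $I\preceq G_K^\top G_K\preceq P$ and $F^\top PF\preceq(1-1/p)P\preceq(p-1)I$. This proves (a). In (b), $(s^2-1)F^\top PF\preceq I/2$, so the comparison principle applies with $M=2P$. For (c), Young's inequality gives
$$\|Fx+d\|_P^2\le\big(1+\tfrac1{2p-1}\big)\|Fx\|_P^2+2p\|d\|_P^2.$$
Now use (1) and $\|Fx\|_P^2/(2p-1)\le\|G_Kx\|^2/2$. For (d), put $d=(\Theta'-\Theta)G_Kx$ in (8) and use $M=3P$. ∎

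In particular, $\gamma\Theta_t\in\mathcal P_{p_0}$ for all $0\le\gamma\le\bar\gamma$.

### B. Proof of Lemma 1 (Identification error)

Write $\hat\Theta$ for $\hat\Theta^+$. Let $X=[\xi_H,\dots,\xi_{L-1}]$ and $\Omega=[e_H,\dots,e_{L-1}]$. Then
$$D=[X;U],\qquad U=KX+\Omega,\qquad \Omega\Omega^\top=I,\qquad Z=[X\Omega^\top,\xi_L].$$
Define
$$\nu(z)^2=\min_g\big(\|z-Dg\|^2+\lambda^2\|g\|^2\big)=\lambda^2z^\top(DD^\top+\lambda^2I)^{-1}z,$$
$$\mu(x)^2=\min_f\big(\|x-Xf\|^2+\lambda^2\|f\|^2\big)=\lambda^2x^\top(XX^\top+\lambda^2I)^{-1}x.$$
Both $\nu$ and $\mu$ are norms bounded by the Euclidean norm. Fix $z=(x,u)$ with $\|z\|=1$. The minimizers are
$$g=D^\top(DD^\top+\lambda^2I)^{-1}z,\qquad f=X^\top(XX^\top+\lambda^2I)^{-1}x.$$
Put $h=z-Dg$. Since $\hat\Theta z=Yg$ and $\lambda\|g\|\le1$,
$$\|(\hat\Theta-\Theta)z\|=\|(Y-\Theta D)g-\Theta h\|\le\lambda+p_0\|h\|. \tag{9}$$

Shifting the entries of $g$ gives $Yg=Xg'+g_{\rm last}\xi_L$ with $\|g'\|\le\|g\|$. Hence $\mu(\hat\Theta z)\le\lambda\|g\|+\lambda$, and
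$$\mu(\hat\Theta z)^2\le\lambda^2\|g\|^2+3\lambda. \tag{10}$$

Next, $\|Xf\|\le1$ and $\|\Omega f\|\le\|X\Omega^\top\|/\lambda^2\le1$. Thus $v=u-Uf$ satisfies $\|v\|\le2+\sqrt{p_3}\le2\sqrt{p_3}$. The identity $(0,v)=D\Omega^\top v-G_KX\Omega^\top v$ gives
$$\nu((0,v))\le(\lambda+\sqrt{p_3}\lambda^2)\|v\|\le4\sqrt{p_3}\lambda.$$
Using $f$ as a candidate in the definition of $\nu$ gives $\nu((x,Uf))\le\mu(x)$. Therefore $\nu(z)\le\mu(x)+4\sqrt{p_3}\lambda$. As $\nu(z),\mu(x)\le1$,
$$\nu(z)^2\le\mu(x)^2+8\sqrt{p_3}\lambda. \tag{11}$$

By (10) and (11),
$$\|h\|^2=\nu(z)^2-\lambda^2\|g\|^2\le\mu(x)^2-\mu(\hat\Theta z)^2+11\sqrt{p_3}\lambda.$$
Squaring (9) now proves (5) with $\|x\|_N^2=2p_0^2\mu(x)^2$, because $2\lambda^2+22p_0^2\sqrt{p_3}\lambda\le1/q$. ∎

### C. Proof of Lemma 2 (Transfer of the cost)

Suppose first that $c(\Theta,K)\le p$. Put $z=G_Kx$ and $M=P(\Theta,K)+2p^2N$. Combining (5) with (8) for $d=(\hat\Theta-\Theta)z$ gives
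$$\|\hat\Theta z\|_M^2\le\|x\|_M^2-\big(\tfrac12-2p^2/q\big)\|z\|^2\le\|x\|_M^2-\tfrac13\|z\|^2.$$
Hence $c(\hat\Theta,K)\le3\|M\|\le3(p+4p_0^2p^2)\le\phi(p)$.

Suppose now that $c(\hat\Theta,K)\le p$, and choose $K^*$ with $c(\Theta,K^*)\le p_0$. Fix a finite horizon, use $\ell^2$ norms on it, and start all systems at zero. Put $F=\Theta G_K$, and let $\Gamma<\infty$ be the gain from $d$ to $G_Kx$ in $x_{k+1}=Fx_k+d_k$. Given $d$, define
$$x^*_{k+1}=\Theta z_k^*+d_k,\qquad z_k^*=G_{K^*}x_k^*,\qquad v_k=[K,-I]z_k^*,$$
$$\hat x_{k+1}=\hat\Theta\hat z_k,\qquad \hat z_k=G_K\hat x_k+(0,v_k).$$
Lemma 3 and $\|\hat B\|\le p_0+1$ yield
$$\|z^*\|\le2p_0\|d\|,\qquad \|v\|\le\sqrt p\,\|z^*\|,\qquad \|\hat z\|\le\big(1+2p(p_0+1)\big)\|v\|.$$
Thus $\|z^*\|+\|\hat z\|\le b\|d\|$ with $b=5p_0^2p^{3/2}$.

The sum $y=x^*+\hat x$ satisfies $G_Ky=z^*+\hat z$ and
$$y_{k+1}=Fy_k+d_k+d_k',\qquad d_k'=(\hat\Theta-\Theta)\hat z_k.$$
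Summing (5) gives $\|d'\|\le q^{-1/2}\|\hat z\|\le\|d\|/2$, since $4b^2=\phi(p)\le q$. The response to $d$ equals $G_Ky$ minus the response to $d'$. Hence $\Gamma\le b+\Gamma/2$, so $\Gamma\le2b$ on every horizon. Taking $d$ to be an impulse gives $c(\Theta,K)\le4b^2=\phi(p)$. ∎

### D. Gradient steps

**Lemma 4.** Let $\|\hat B\|\le2p_0$, $c(\hat\Theta,K_0)\le p_3$, and $K_{k+1}=K_k-\eta E(\hat\Theta,K_k)$. Then $c(\hat\Theta,K_k)\le p_3$ and $\|E(\hat\Theta,K_k)\|\le3p_0p_3$ for all $k$. Moreover, if $c(\hat\Theta,K^\circ)\le p_1$, then
$$P(\hat\Theta,K_H)\preceq(1+1/q)P(\hat\Theta,K^\circ).$$

*Proof.* All matrices refer to $\hat\Theta$. Write $F_K=\hat\Theta G_K$ and $\mathcal T_K(M)=G_K^\top G_K+F_K^\top MF_K$. Suppose $P=P(\hat\Theta,K)\preceq p_3I$. Expanding gives
$$\mathcal T_{K+\Delta}(P)=P+\Delta^\top E+E^\top\Delta+\Delta^\top(I+\hat B^\top P\hat B)\Delta. \tag{12}$$
Since $\eta\|I+\hat B^\top P\hat B\|\le1$, the gain $K^+=K-\eta E$ satisfies $\mathcal T_{K^+}(P)\preceq P-\eta E^\top E$. By comparison, its value matrix satisfies $P^+\preceq P$. Monotonicity of $\mathcal T_{K^+}$ then gives $P^+\preceq P-\eta E^\top E$. The cost bound follows by induction, and Lemma 3(a) gives $\|E\|\le\sqrt{p_3}+2p_0p_3$.

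Completing the square in (12) shows that $\mathcal T_{K^\circ}(P)\succeq P-E^\top E$. With $P^\circ=P(\hat\Theta,K^\circ)$, we obtain
$$P^+-P^\circ\preceq(1-\eta)(P-P^\circ)+\eta F_{K^\circ}^\top(P-P^\circ)F_{K^\circ}.$$
So $P-P^\circ\preceq sP^\circ$ with $s\ge0$ implies $P^+-P^\circ\preceq(1-\eta/p_1)sP^\circ$. Initially $s=p_3$ is valid. After $H$ steps the factor is at most $p_3e^{-q/p_1}\le1/q$. ∎

By the initialization, the test (4), and the reset, the first two hypotheses of Lemma 4 hold at the start of every cycle. Hence Algorithm 1 is always feasible, and
$$\|G_{K_t}\|^2\le p_3\quad\text{for all }t. \tag{13}$$

The next lemma is a quantitative form of the classical slow-variation argument [21].

**Lemma 5.** Suppose $c(\Theta_t',K_t)\le q$ on an interval, and $F_t=\Theta_t'G_{K_t}$ satisfies $\|F_{t+1}-F_t\|\le q^{-5/2}/8$ there. Then the gains are $(\sqrt q,\frac1{2q})$-strongly stable for $\Theta_t'$ on that interval, and
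$$\|F_{t-1}\cdots F_s\|\le\sqrt q\,\big(1-\tfrac1{4q}\big)^{t-s}.$$

*Proof.* Let $\Psi_t=I+F_t^\top\Psi_tF_t$, so that $I\preceq\Psi_t\preceq qI$. We have
$$\Psi_{t+1}-\Psi_t=F_{t+1}^\top(\Psi_{t+1}-\Psi_t)F_{t+1}+\Xi,\qquad \Xi=F_{t+1}^\top\Psi_tF_{t+1}-F_t^\top\Psi_tF_t.$$
Here $\|\Xi\|\le2q^{3/2}\|F_{t+1}-F_t\|\le\frac1{4q}$. Thus $\Psi_{t+1}-\Psi_t\preceq\Psi_{t+1}/(4q)$, which gives $\Psi_{t+1}\preceq(1+\frac1{2q})\Psi_t$. Definition 1 holds with $M_t=\sqrt q\,\Psi_t^{-1/2}$ and $\Lambda_t=\Psi_t^{1/2}F_t\Psi_t^{-1/2}$. Multiplying the factorizations gives the product bound. ∎

### E. Analysis of one cycle

Let $\gamma_j$ be the discount in cycle $j$, and put $\bar w_j=\sum_{t=t_j}^{t_{j+1}-1}\|w_t\|$.

- The cycle is *clean* if $r_j>0$, $\bar\gamma^L\bar w_j\le\theta r_j$, and $V(t_j,t_{j+1})\le\theta$.
- It is *synchronized* if the model stored at its start is a surrogate of $\gamma'\Theta_{t_j}$ for some $\gamma'\in[\gamma_j-\lambda,\gamma_j]$.

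**Lemma 6.** Cycle 0 is synchronized, and so is every cycle that follows a clean one. Every clean, synchronized cycle is accepted.

*Proof.* Consider a clean cycle, and write $\gamma=\gamma_j$ and $\Theta^+=\gamma\Theta_{t_{j+1}}$. The scaled data obey
$$\xi_{k+1}=\gamma\Theta_{t_j+k}\zeta_k+\tilde w_k,\qquad \|\xi_0\|\le1,\qquad \sum_k\|\tilde w_k\|\le\theta.$$
Let $\Pi_\tau$ be the diagonal projector that retains the columns of $D$ recorded at times up to $\tau$. Telescoping gives
$$W:=Y-\Theta^+D=[\tilde w_H,\dots,\tilde w_{L-1}]-\gamma\sum_{\tau=t_j}^{t_{j+1}-1}(\Theta_{\tau+1}-\Theta_\tau)D\Pi_\tau.$$
Therefore
$$\|W\|\le\theta(1+2\|D\|). \tag{14}$$

*Synchronization.* If the clean cycle is accepted, (14) gives $\|W\|\le3q^{-6}\le\lambda^2$. By Lemma 1, the next cycle is synchronized. After a reset or the default initialization, we have $\gamma=\lambda$, and $\hat\Theta=0$ is a surrogate of the zero plant. Such a cycle is synchronized with $\gamma'=0$.

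For the remaining steps, assume that the clean cycle is also synchronized, and put $\Theta^-=\gamma'\Theta_{t_j}$.

*Gradient phase.* For $t_j\le t\le t_{j+1}$,
$$\|\gamma\Theta_t-\Theta^-\|\le J\lambda+2\theta\le\tfrac1{4q}.$$
Lemmas 4, 2, and 3(d) show that the gains produced in step 2 satisfy
$$c(\gamma\Theta_t,K_t)\le3\phi(p_3)=q. \tag{15}$$
They also satisfy
$$\|\gamma\Theta_{t+1}G_{K_{t+1}}-\gamma\Theta_tG_{K_t}\|\le2\theta\sqrt{p_3}+3p_0^2p_3\eta\le q^{-5/2}/8. \tag{16}$$
There is no probing for $k<H$, so Lemma 5 gives
$$\max_{k\le H}\|\xi_k\|\le2\sqrt q,\qquad \|\xi_H\|\le\sqrt q\,\big(e^{-H/(4q)}+\theta\big)\le q^{-6}. \tag{17}$$

Let $K=K_{t_j+H}$, and let $K^*$ be the LQR gain of $\Theta^-$. Lemma 2 gives $c(\hat\Theta,K^*)\le\phi(p_0)$. Applying Lemmas 4, 2, and 3(d) in turn yields
$$c(\hat\Theta,K)\le p_1,\qquad c(\Theta^-,K)\le\phi(p_1),\qquad c(\Theta^+,K)\le p_2. \tag{18}$$

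*Probing phase.* Put $F=\Theta^+G_K$, and let $B$ be the input block of $\Theta^+$. Let right multiplication by $S$ shift columns one place to the right, inserting a zero first column. With $X_0=[\xi_H,0,\dots,0]$, we have $X=YS+X_0$ and $Y=FX+B\Omega+W$. Thus
$$Y=\sum_{l\ge0}F^l(B\Omega+W+FX_0)S^l. \tag{19}$$
By Lemma 3(a), $\sum_l\|G_KF^l\|\le\Gamma_2:=2p_2^{3/2}$. Since $D=G_KYS+G_KX_0+[0;\Omega]$,
$$\|D\|\le1+\Gamma_2\big(p_0+\|W\|+2q^{-6}\big).$$
Substitute (14) and use $2\theta\Gamma_2\le1/2$. This gives $\|D\|\le4p_0\Gamma_2\le q$, and hence $\|W\|\le3q^{-6}$.

Now restrict (19) to the columns that hold $\xi_{2H},\dots,\xi_L$. On these columns $\Omega S^l$ vanishes for $l\le H-2$. Including the remaining column $\xi_H$ of $Z$, we get
$$\|Z\|\le q^{-6}+p_0\Gamma_2e^{-(H-1)/(2p_2)}+4\Gamma_2q^{-6}\le\lambda^2.$$
By Lemma 1, $\hat\Theta^+$ is a surrogate of $\Theta^+$, so $\|\hat B^+\|\le p_0+1$. Lemma 2 and (18) give $c(\hat\Theta^+,K)\le\phi(p_2)\le p_3$. All conditions in (4) hold. ∎

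### F. Proof of Theorem 1 (State stability)

Feasibility and the gain bound were established with (13). Since $\gamma\ge q^{-2}$, for $t=t_j+k$ we have
$$\|x_{t+1}\|\le J\sqrt{p_3}\|x_t\|+Jq^{2k}r_j+\|w_t\|.$$
Induction gives, in every cycle,
$$\|x_{t_j+k}\|\le q^{2k}\Big(r_j+\sum_{s=t_j}^{t_j+k-1}\|w_s\|\Big),\qquad 0\le k\le L. \tag{20}$$

Put $M=2q^2$, and assign a number $a_j$ to each cycle as follows.

- *Noisy cycles* have $r_j=0$ or $\theta r_j<\bar\gamma^L\bar w_j$. Here (20) gives $\|x_{t_{j+1}}\|\le q^{3L}\bar w_j$. Set $a_j=0$.
- *Contracting cycles* have $j\ge M$, with cycles $j-M,\dots,j$ all clean. By Lemma 6, the last $M$ of these are accepted. Since $M\lambda\ge\bar\gamma$, we have $\gamma_j=\bar\gamma$. Then $\|\xi_L\|\le1$ gives $\|x_{t_{j+1}}\|\le\bar\gamma^{-L}r_j$. Set $a_j=\bar\gamma^{-L}$.
- *All other cycles* have $\bar w_j\le r_j$, so (20) gives $\|x_{t_{j+1}}\|\le q^{3L}r_j$. Set $a_j=q^{3L}$.

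In every case,
$$r_{j+1}\le a_jr_j+q^{3L}\bar w_j+\sigma. \tag{21}$$

Consider cycles $i,\dots,j-1$, and put $T=t_j-t_i$. If one of them is noisy, the product of their $a_l$ is zero. Otherwise at most $q^7(V_0+\delta T)$ of them fail to be clean. The number that are not contracting is then at most
$$M+(M+1)q^7(V_0+\delta T)\le3q^9(1+V_0+\delta T).$$
Using $\bar\gamma\le q$ and $12\log q\le q$, we obtain in both cases
$$\prod_{l=i}^{j-1}a_l\le\bar\gamma^{-T}\exp\big(q^{10}L(1+V_0+\delta T)\big)\le\kappa_1\rho^T,\qquad \kappa_1=e^{q^{10}L(1+V_0)}.$$
The last step uses $q^{10}L\delta\le1/q$, which is (6), and $\rho\bar\gamma\ge1+\frac1{25J}\ge e^{1/q}$.

Iterating (21) gives
$$r_j\le\kappa_1\Big(\rho^{t_j}r_0+\sum_{i<j}\rho^{t_j-t_{i+1}}(q^{3L}\bar w_i+\sigma)\Big).$$
Let $t$ lie in cycle $j$, and insert this bound into (20). For $s$ in cycle $i<j$, we have $\rho^{t_j-t_{i+1}}\le\rho^{-2L}\rho^{t-1-s}$. The same factor $\rho^{-2L}\le q^L$ covers the initial state and the noise of cycle $j$. Also $\sum_{i<j}\rho^{t_j-t_{i+1}}\le5J$. This proves (7) with the constant
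$$q^{6L}\kappa_1\le e^{q^{11}L(1+V_0)}=\kappa.\qquad∎$$

### G. Proof of Theorem 2 (Small jumps)

Every cycle is clean. The alternative initialization is synchronized with $N=0$, and it satisfies the hypotheses of Lemma 4 by Lemma 3(b). For either initialization, Lemma 6 therefore shows that all cycles are accepted. Hence $\gamma=\bar\gamma$ from time $t_*$ on.

(a) Since $\bar\gamma\ge1$, (15) and (16) remain true with $\Theta_t$ in place of $\bar\gamma\Theta_t$. Lemma 5 gives sequential strong stability. By (4) and (17),
$$\|x_{t_j+k}\|\le q\bar\gamma^{-k}r_j,\qquad r_{j+1}\le\bar\gamma^{-L}r_j+\sigma.$$
The state bound follows because $\bar\gamma^{-L}\le1/2$.

(b) The preceding cycle was clean, accepted, and run at $\bar\gamma$. So the stored model $\hat\Theta$ is a surrogate of $\Theta=\bar\gamma\Theta_{t_j}$. Let $K'\in\{K,K^*\}$. By (18) and optimality of $K^*$, $c(\Theta,K')\le p_2$.

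Let $z$ and $\hat z$ be the responses of $\Theta$ and $\hat\Theta$ under $K'$, from rest, to an input impulse $v$. Then
$$\|z\|_{\ell^2}^2=v^\top\big(I+B^\top P(\Theta,K')B\big)v,$$
and likewise for $\hat z$. The difference $\hat z-z$ is the response of the plant to the disturbance $(\hat\Theta-\Theta)\hat z$. By (5) and Lemma 3(c),
$$\|\hat z-z\|_{\ell^2}\le2p_2q^{-1/2}\|\hat z\|_{\ell^2}\le\beta\|\hat z\|_{\ell^2},\qquad \beta=q^{-1/3}.$$
Apply this to both gains and compare them on $\hat\Theta$ by Lemma 4. The resulting factor is
$$(1+\beta)^2(1+1/q)(1-\beta)^{-2}\le1+q^{-1/4}.\qquad∎$$

### H. Proof of Theorem 3 (Lower bounds)

For (a) and (b), fix a unit vector $a\in\mathbb R^n$. Take $x_0=a$, $A_t=2aa^\top$, and $B_t=ab_t^\top$ with $\|b_t\|=1$. Then $\|\Theta_t\|=\sqrt5$, and the gain $-2b_ta^\top$ gives $F=0$ and $c=5$. So $\Theta_t\in\mathcal P_5$. Let $u_t$ be the inputs that the controller generates when shown the states $2^ta$. These states and inputs form the actual trajectory for as long as $b_t^\top u_t=0$.

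(a) Divide time into blocks of length $\ell=\lfloor(m-1)/2\rfloor$. Since $2\ell<m$, there is a unit vector $v_i$ orthogonal to all inputs of blocks $i-1$ and $i$. Choose signs so that $v_i^\top v_{i+1}\ge0$. During block $i$, move $b_t$ at constant speed along the short arc from $v_i$ to $v_{i+1}$. Then $b_t^\top u_t=0$ throughout, and each step has length at most $\pi/(2\ell)\le\pi/(m-2)$.

(b) Use blocks of length $m-1$. In each of the first $\lfloor V_0/2\rfloor+1$ blocks, hold $b_t$ constant and orthogonal to the inputs of that block. Make no further switches. Each jump has norm at most 2, so the total variation is at most $V_0$. The state doubles for at least $(m-1)(1+V_0)/3$ steps.

(c) It suffices to take $n=m$, since further coordinates can be padded with zeros. Let $x_0\ne0$ and $A_t=2I$. In each block of length $\ell=m-3$, let $B_t=O$ be a fresh Haar-distributed orthogonal matrix. The gain $-2O^\top$ shows that $\Theta_t\in\mathcal P_5$, and the stated variation bound holds.

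Condition on the controller's random seed and on the history before a block, which starts at a state $x\ne0$. Orthonormalize the inputs as they arrive to obtain $v_1,\dots,v_\ell$. If an input adds no new direction, supply one by a fixed rule. Each $v_k$ is determined by $Ov_1,\dots,Ov_{k-1}$. By Haar invariance, $Ov_k$ is conditionally uniform on the unit sphere orthogonal to those vectors. Hence $\mathcal V=\operatorname{span}\{Ov_k\}$ is a uniformly distributed $\ell$-dimensional subspace.

The state $x'$ at the end of the block lies in $2^\ell x+\mathcal V$. Thus $\|x'\|^2\ge4^\ell\chi\|x\|^2$, where $\chi=\operatorname{dist}(x/\|x\|,\mathcal V)^2$ has the $\mathrm{Beta}(3/2,\ell/2)$ distribution. Since $\mathbb E[1/\chi]=m-2$,
$$\mathbb E\big[\|x'\|^{-2}\mid\text{history}\big]\le(m-2)4^{-(m-3)}\|x\|^{-2}\le\tfrac12\|x\|^{-2}.$$
Therefore $\sum_i\|x_{i\ell}\|^{-2}$ has finite expectation, and $\|x_{i\ell}\|\to\infty$ almost surely. ∎
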